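# Deconfounding Scores beyond Gaussian Covariates: A Gaussian–Poisson Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deconfounding score is a summary of the covariates that can replace them in causal adjustment without changing the estimand. For Gaussian covariates, Clivio et al. (2026) found a hyperbola of linear scores that work for all link functions of the outcome and treatment models. They suggested subset sums of Poisson counts as a route beyond Gaussianity. We determine how far this route goes. For independent Poisson covariates, we characterize all subset-sum scores that work for every link, and we recover the hyperbola exactly. We then show that no third law behaves this way. For i.i.d. covariates with a lattice law or a density, mild regularity, and models built on group totals, a single nontrivial such score forces the law to be Gaussian or Poisson. For other laws we compute the resulting bias. Finally, for scores that add Gaussian noise to two arbitrarily dependent indices, the hyperbola holds exactly when the indices form an entropic optimal transport coupling.

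## 1 INTRODUCTION

When treated and control units differ strongly, adjusting for all covariates gives noisy estimates of causal effects. One remedy is to adjust for a summary with better overlap. Clivio et al. (2026) call such a summary a *deconfounding score* if it leaves the estimand unchanged. Their main construction concerns $X\sim\mathcal N(0,I_d)$, an outcome model $m(\alpha'X)$ and a treatment model $h(\beta'X)$. For unit vectors, $\gamma'X$ is a deconfounding score whenever
$$\alpha'\beta=(\alpha'\gamma)(\beta'\gamma).\tag{1}$$
The solutions project onto a hyperbola joining the prognostic score $\alpha'X$ to the balancing score $\beta'X$, and overlap improves toward the prognostic end.

Equation (1) does not involve $m$ or $h$, so these scores can be formed without knowing either link. We call such scores *link-free*. In their Appendix B.6, Clivio et al. propose subset sums of independent Poisson covariates as a possible extension, and they also raise the case of multivariate scores. We study both. Our contributions are:

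- For independent Poisson covariates and arbitrary coefficients, we characterize the link-free subset-sum scores of every dimension. When the indices are totals, the criterion is exactly (1). In general, the dimension is at least the nonnegative rank of a table of confounder rates.
- Our main result is a converse. For regular i.i.d. covariates and indices made of group totals, **a nontrivial link-free subset-sum score exists only for the Gaussian and Poisson laws**.
- We compute the bias under other laws. This gives matching upper and lower bounds for a class containing the binomial, negative binomial, gamma and uniform laws.
- For dependent covariates with one independent Gaussian direction, we characterize the joint laws of the indices for which the original hyperbola remains valid.

### 1.1 Related Work

**Representations for Adjustment.** Balancing scores (Rosenbaum and Rubin, 1983) and prognostic scores (Hansen, 2008) need no assumption on the covariate law. Christgau and Hansen (2024) and Choi et al. (2026) also allow general covariates, and they construct summaries that are sufficient for the outcome or the treatment. The intermediate scores of D'Amour and Franks (2021) and Clivio et al. (2026) are sufficient for neither. To our knowledge, the non-Gaussian laws that support such scores have not been characterized.

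**Sums with Terms in Common.** Eagleson (1964) diagonalized the joint law of two overlapping sums for several classical families; we use the Poisson case to compute overlap. Wolpert and Brown (2021) study the Markov property for infinitely divisible count processes. Bai and Routh (2026) characterize conditional independence between projections of a Poisson process. These works start from a given family of laws, whereas our converse derives infinite divisibility. Also, link-freeness is only weak conditional independence (Daudin, 1980). It is a Chapman–Kolmogorov equation, which need not imply the Markov property (Feller, 1959).

**Characterizations by Regression.** Laha and Lukacs (1960) found the laws for which a quadratic statistic has quadratic regression on the sample total. We must instead handle a regression of unknown form that is additive in the observations. Additivity comes from the equality case of the maximal correlation inequality of Dembo et al. (2001); see Chang and Chen (2024) for extensions of that inequality. We then convert additivity into a heat equation and apply a theorem of Widder (1963).

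## 2 PRELIMINARIES

We use the setting of Clivio et al. (2026): covariates $X\in\mathbb R^d$, a binary treatment $T$, an outcome $Y$, and unconfoundedness given $X$. The control and treated laws are $P^0$ and $P^1$, and $r=dP^1_X/dP^0_X$ is square-integrable. The target $\tau$ is the average treatment effect on the treated. For a representation $Z$, the adjusted estimand and the *overlap divergence* are
$$\tau_Z=\mathbb E_{P^1}[Y]-\mathbb E_{P^1}\big[\mathbb E_{P^0}[Y\mid Z]\big],\qquad \mathcal O(Z)=\mathbb E_{P^0}\big[\mathbb E_{P^0}[r\mid Z]^2\big].$$
Thus $Z$ is a deconfounding score if $\tau_Z=\tau$.

Let $\alpha,\beta$ be real matrices with $d$ rows, denoted $\alpha_j,\beta_j$. The *indices* are $A=\alpha'X$ and $B=\beta'X$, and $\mathbb E_{P^0}[Y\mid X]=m(A)$. Covariate $j$ is a *confounder* if $\alpha_j\ne0$ and $\beta_j\neq0$. We fix a reference law for $X$, to which all unsubscripted expectations refer. It enters the model in one of two ways.

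**Assumption 2.1** (Control design). The reference law is $P^0_X$, and $r=h(B)$ with $h\ge0$ and $\mathbb E h(B)=1$.

**Assumption 2.2** (Population design). The reference law is $P_X$, and $P(T=1\mid X)=h(B)<1$.

Clivio et al. (2026, Lemma 3.1 and the proof of Theorem 4.4) show that $\tau_Z-\tau$ equals, respectively,
$$\mathbb E\big[\operatorname{Cov}(m(A),h(B)\mid Z)\big]\qquad\text{and}\qquad\frac1{P(T=1)}\,\mathbb E\left[\frac{\operatorname{Cov}(m(A),h(B)\mid Z)}{1-\mathbb E[h(B)\mid Z]}\right].\tag{2}$$

## 3 LINK-FREE SCORES AND POOLED SCORES

### 3.1 Link-Free Scores

We call $Z$ *link-free* if
$$\mathbb E\big[\operatorname{Cov}(f(A),g(B)\mid Z)\big]=0\quad\text{for all bounded measurable }f,g.\tag{3}$$
By approximation, (3) extends to square-integrable $f(A)$ and $g(B)$. It says that drawing $A$ and $B$ independently given $Z$ reproduces their joint law. The following elementary lemma connects (3) to adjustment. All proofs are in Appendix A.

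**Lemma 3.1.** *For any covariate law:*

1. *In the control design, $Z$ is a deconfounding score for all links if and only if it is link-free.*
2. *In the population design, link-freeness is necessary for this, and $A\perp B\mid Z$ is sufficient.*
3. *In either design, if $Z$ is a deconfounding score for every bounded $m$, then $\mathcal O(A)\le\mathcal O(Z)\le\mathcal O(B)$.*

By Item 3, the optimality of the prognostic score among such scores does not depend on Gaussianity. What may depend on it is the existence of intermediate scores. By Items 1 and 2, an impossibility result for link-free scores applies to both designs.

### 3.2 Pooled Scores

A *pooled score* is $Z=(Z_1,\dots,Z_k)$ with $Z_l=\sum_{j\in S_l}X_j$, where the *blocks* $S_1,\dots,S_k\subseteq\{1,\dots,d\}$ are disjoint and nonempty. The case $k=1$ is the score proposed by Clivio et al. Write $n_l=|S_l|$, and let $S_0$ be the set of unpooled coordinates.

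Let $\Pi$ be the orthogonal projection onto the span of the indicators of $S_1,\dots,S_k$. For i.i.d. covariates, the analogue of (1) is
$$\alpha'(I_d-\Pi)\beta=0.\tag{4}$$
For unit vectors $\alpha,\beta$ and $k=1$, this is (1) with $\gamma=1_{S_1}/\sqrt{n_1}$.

A block is *mixed* if neither $\alpha_j$ nor $\beta_j$ is constant on it. The total of an unmixed block retains that block's entire contribution to $A$ or to $B$. Only mixed blocks therefore go beyond the prognostic and balancing constructions.

We call $\alpha$ a *grouping matrix* if its columns are indicators of disjoint sets. Then $m(A)$ is an arbitrary function of group totals. This includes every generalized linear model or neural network whose input weights are constant within groups and zero elsewhere.

## 4 HOW FAR THE HYPERBOLA EXTENDS

### 4.1 Poisson Covariates: The Hyperbola Survives

Let the $X_j$ be independent Poisson variables with means $\lambda_j>0$, and put $\lambda(J)=\sum_{j\in J}\lambda_j$. For nonzero rows $a$ of $\alpha$ and $b$ of $\beta$, define the *confounder table*
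$$C(a,b)=\lambda\{j:\alpha_j=a,\ \beta_j=b\}.$$
Its nonnegative rank, $\operatorname{rank}_+C$, is the least number of nonnegative rank-one matrices that sum to $C$.

**Theorem 4.1.** *For independent Poisson covariates and arbitrary $\alpha,\beta$:*

1. *A pooled score is link-free if and only if, for all $a\ne0$ and $b\ne0$,*
$$C(a,b)=\sum_{l=1}^k\frac{\lambda\{j\in S_l:\alpha_j=a\}\ \lambda\{j\in S_l:\beta_j=b\}}{\lambda(S_l)}.\tag{5}$$
2. *Every link-free pooled score has $k\ge\operatorname{rank}_+C$. Equality is attainable if the counts may first be split by independent thinning.*
3. *Let $\alpha,\beta\in\{0,1\}^d$ be nonzero and $k=1$. Then $Z$ is link-free if and only if $\operatorname{Corr}(A,B)=\operatorname{Corr}(A,Z)\operatorname{Corr}(B,Z)$. In the control design,*
$$\mathcal O(Z)=\sum_{i\ge0}h_i^2\operatorname{Corr}(B,Z)^{2i},$$
*where the $h_i$ are the coefficients of $h$ in the orthonormal Charlier basis.*

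Item 3 transfers both Gaussian conclusions to counts: the same hyperbola removes all bias, and overlap improves monotonically along it.

Item 2 gives a limit on compression. If the confounders have pairwise distinct $\alpha_j$ and pairwise distinct $\beta_j$, the rank of $C$ equals their number. A link-free pooled score then needs as many coordinates as there are confounders.

### 4.2 Other I.I.D. Covariates: No Mixed Block Survives

**Assumption 4.2.** The $X_j$ are i.i.d. with a nondegenerate law $\mu$ such that:

- (i) $\mu$ has a finite fourth moment;
- (ii) its characteristic function does not vanish identically on any interval;
- (iii) $\mu$ is supported on a lattice $x_0+c\mathbb Z$, or has a nonzero absolutely continuous part.

Condition (ii) holds whenever $\mu$ is infinitely divisible or has a moment generating function near zero. We say that $\mu$ is *Poisson* if it is an affine image of a Poisson law. Let $\kappa_3,\kappa_4$ be the third and fourth cumulants of the standardized law.

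**Theorem 4.3.** *Let Assumption 4.2 hold. Let $Z$ be a pooled score whose mixed blocks all have the same size, which is automatic when $k=1$.*

1. *Suppose $\alpha$ and $\beta$ are grouping matrices. Then $Z$ is link-free if and only if (4) holds and at least one of the following is true: (a) no block is mixed; (b) $\mu$ is Gaussian; (c) $\mu$ is Poisson.*
2. *Suppose $\kappa_3\ne0$, one of $\alpha,\beta$ is a grouping matrix, and the other is arbitrary. If $Z$ is link-free and has a mixed block, then $\mu$ is Poisson.*

The hypothesis concerns one score and one pair of indices in a fixed dimension. For every law other than the two exceptions, each score with a mixed block is therefore biased for some links.

The proof rests on a characterization that may be of independent interest. Put $W_n=X_1+\dots+X_n$. For $n\ge2$, define $Q_n$ by
$$Q_n(W_n)=\mathbb E\big[\tfrac12(X_1-X_2)^2\mid W_n\big].$$
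This is the regression of the sample variance on the sample total.

**Lemma 4.4.** *Let $\mu$ have mean zero and variance one. Suppose that, for some $n\ge2$ and some Borel function $\psi$,*
$$Q_n(W_n)=\frac1n\sum_{j=1}^n\psi(X_j)\quad\text{almost surely}.\tag{6}$$
*Then $\mu$ is infinitely divisible. If Assumption 4.2(iii) holds, $\mu$ is Gaussian or Poisson.*

### 4.3 The Size of the Bias

Next we take a score that is valid for Poisson covariates and apply it under another law. The coefficients and block sizes are now unrestricted. For vectors $\alpha,\beta$, let $\bar\alpha_l,\bar\beta_l$ be their averages on $S_l$, and set
$$u_l=\sum_{j\in S_l}(\alpha_j-\bar\alpha_l)^2,\qquad v_l=\sum_{j\in S_l}(\beta_j-\bar\beta_l)^2.$$
Block $l$ is mixed exactly when $u_lv_l>0$.

**Theorem 4.5.** *Let Assumption 4.2 hold with $\mu$ standardized. Let $\alpha,\beta$ be unit vectors, and let $Z$ be a pooled score that is link-free for i.i.d. Poisson covariates. In the control design with $m(a)=a^2$ and $h(b)=b^2$,*
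$$\tau_Z-\tau=\sum_{l\text{ mixed}}\frac{u_lv_l}{n_l}\,\delta_{n_l},\qquad \delta_n:=\kappa_4-n\operatorname{Var}Q_n(W_n).$$
*Moreover:*

1. *$\delta_2\le\delta_n\le\kappa_4-\kappa_3^2$ for all $n\ge2$.*
2. *If $\mu$ is infinitely divisible and neither Gaussian nor Poisson, then $\delta_2>0$.*
3. *If $\mu$ belongs to a natural exponential family whose variance function is quadratic with leading coefficient $c$ (Morris, 1982), then $\delta_n=2cn/(n+c)$.*

Under the hypothesis of Item 2, or when $\kappa_4<\kappa_3^2$, all blocks bias the estimand in the same direction. In those cases
$$|\tau_Z-\tau|\asymp\sum_l u_lv_l/n_l,$$
with positive constants depending only on $\mu$.

### 4.4 Dependent Covariates with a Gaussian Direction

For unit vectors with $|\alpha'\beta|<1$, a solution of (1) outside $\operatorname{Span}(\alpha,\beta)$ gives, after rescaling, a score
$$Z=aA+bB+G,\qquad ab=\frac{\alpha'\beta}{1-(\alpha'\beta)^2}.$$
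Here $G$ is a standard Gaussian coordinate orthogonal to both indices. We now keep $G$ and let $(A,B)$ have any law.

**Theorem 4.6.** *Let $A,B$ be real variables with finite variances, and let $G\sim\mathcal N(0,1)$ be independent of $(A,B)$. For $a,b\in\mathbb R$ and $Z=aA+bB+G$, the following are equivalent:*

1. *$Z$ is link-free.*
2. *$A\perp B\mid Z$.*
3. *$(A,B)$ has a density $f(x)g(y)e^{abxy}$ with respect to the product of its marginals.*

Item 3 depends only on the product $ab$, so one interior point of the hyperbola is valid if and only if all are. The laws in Item 3 are the entropic optimal transport couplings for a bilinear cost (Léonard, 2014), also known as laws with constant local dependence (Jones, 1998). Their marginals need not be Gaussian.

## 5 EXAMPLES

**An Equiangular Score.** Let $d=4$, $A=(X_1+X_2)/\sqrt2$, $B=(X_1+X_3)/\sqrt2$ and $Z=X_1+\dots+X_4$. Then (4) holds and $u_1=v_1=1/2$. For Poisson counts, $A$ and $B$ are proportional to a row total and a column total of a $2\times2$ table. They are independent given $Z$, so the score is valid in both designs. For standardized covariates and quadratic links, Theorem 4.5 gives these exact values.

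| Covariate law | $\tau_Z-\tau$ |
|---|---|
| Gaussian or Poisson | $0$ |
| Bernoulli, any success probability | $-1/6$ |
| Binomial with $N$ trials | $-1/(8N-2)$ |
| Geometric or exponential | $1/10$ |
| Negative binomial or gamma with shape $s$ | $1/(8s+2)$ |

**A Valid Score That Omits the Confounder.** Take five i.i.d. Poisson counts and
$$A=X_1+X_2+X_3,\qquad B=X_1+X_4+X_5,\qquad Z=X_2+X_3+X_4+X_5.$$
The only confounder, $X_1$, is independent of $Z$. Yet (5) holds, so in the control design $Z$ removes the bias for every pair of links. The dependence created by conditioning on $Z$ cancels the confounding exactly. Conditional independence fails, because $Z=0$ forces $A=B=X_1$.

**Two Hypotheses of Theorem 4.3 Cannot Be Dropped.** First, let $\mu$ be the law of $N_1+\sqrt2N_2$ for independent Poisson variables $N_1,N_2$. Each total determines its two Poisson components, and (3) is preserved under independent products. Hence (4) implies link-freeness for grouping matrices. Among the hypotheses, only Assumption 4.2(iii) fails.

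Second, let the $X_j$ be uniform on $\{-1,1\}$, with $A=X_1$, $B=X_2-X_3$ and $Z=X_1+X_2+X_3$. Every function of $A$ is affine, and $\mathbb E[X_1-Z/3\mid B]=0$. So $Z$ is link-free with a mixed block. This shows that Item 2 needs $\kappa_3\neq0$.

## 6 CONCLUSION

The hyperbola of deconfounding scores extends exactly from Gaussian covariates to totals of Poisson counts. For regular i.i.d. covariates and subset sums, it extends to no other law. In particular, it fails under both binomial underdispersion and negative binomial overdispersion, by an amount that we compute.

The converse has limits. Theorem 4.3 requires at least one index to consist of group totals, and it requires mixed blocks of equal size. Theorem 4.5 removes these restrictions only for scores that are valid under the Poisson law, and for the two classes of laws described there. A classification without them remains open. Our results also concern validity for all links, so a score tuned to one known pair of links may be valid when it is not link-free.

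## References

Bai, S. and Routh, V. (2026). Conditional independence under infinite measures and Poisson point processes. arXiv:2604.01399.

Birch, M. W. (1963). Maximum likelihood in three-way contingency tables. *J. R. Stat. Soc. B* 25.

Chang, Y. and Chen, Q. (2024). On the maximal correlation of some stochastic processes. arXiv:2411.17109.

Choi, C. F., Tang, Y. and Li, B. (2026). Sufficient causal inference. arXiv:2610.39422.

Christgau, A. M. and Hansen, N. R. (2024). Efficient adjustment for complex covariates: gaining efficiency with DOPE. arXiv:2402.12980.

Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. *AISTATS*. arXiv:2604.00811.

D'Amour, A. and Franks, A. (2021). Deconfounding scores: feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.

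Daudin, J.-J. (1980). Partial association measures and an application to qualitative regression. *Biometrika* 67.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7.

Eagleson, G. K. (1964). Polynomial expansions of bivariate distributions. *Ann. Math. Statist.* 35.

Feller, W. (1959). Non-Markovian processes with the semigroup property. *Ann. Math. Statist.* 30.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika* 95.

Jones, M. C. (1998). Constant local dependence. *J. Multivariate Anal.* 64.

Laha, R. G. and Lukacs, E. (1960). On a problem connected with quadratic regression. *Biometrika* 47.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Léonard, C. (2014). A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34.

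Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.* 10.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70.

Widder, D. V. (1963). The role of the Appell transformation in the theory of heat conduction. *Trans. Amer. Math. Soc.* 109.

## A PROOFS

### A.1 Proof of Lemma 3.1

Sufficiency in Items 1 and 2 follows from (2). For necessity, fix bounded $f,g$ and take $m=f$. In the control design, take $h=1+\epsilon(g-\mathbb Eg(B))$ with $\epsilon$ small. In the population design, take $h=\frac12+\epsilon g$, divide (2) by $\epsilon$, and let $\epsilon\to0$. Both give (3).

For Item 3, put $r_Z=\mathbb E_{P^0}[r\mid Z]$. The bias is $\mathbb E_{P^0}[m(A)(r-r_Z)]$. If it vanishes for all bounded $m$, then $\mathbb E_{P^0}[r\mid A]=\mathbb E_{P^0}[r_Z\mid A]$. Jensen's inequality gives $\mathcal O(A)\le\mathcal O(Z)\le\mathbb E_{P^0}[r^2]=\mathcal O(B)$. ∎

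### A.2 Proof of Theorem 4.1

**Item 1.** Put $f_j=e^{is\cdot\alpha_j}-1$ and $g_j=e^{it\cdot\beta_j}-1$. Let $\bar f_l,\bar g_l$ be their $\lambda$-weighted averages on $S_l$. Then
$$\mathbb E e^{is\cdot A+it\cdot B}=\exp\sum_j\lambda_j(f_j+g_j+f_jg_j).$$
Given $Z$, the blocks are independent multinomial vectors, so
$$\mathbb E[e^{is\cdot A}\mid Z]=\exp\Big(\sum_{j\in S_0}\lambda_jf_j\Big)\prod_{l=1}^k(1+\bar f_l)^{Z_l},$$
and similarly for $B$. Therefore
$$\mathbb E\big[\mathbb E[e^{is\cdot A}\mid Z]\,\mathbb E[e^{it\cdot B}\mid Z]\big]=\exp\Big(\sum_j\lambda_j(f_j+g_j)+\sum_{l=1}^k\lambda(S_l)\bar f_l\bar g_l\Big).$$

Link-freeness is the equality of these two characteristic functions. Their exponents are continuous and vanish at the origin, so this is equivalent to
$$\sum_j\lambda_jf_jg_j=\sum_l\lambda(S_l)\bar f_l\bar g_l\quad\text{for all }s,t.$$
The functions $(e^{is\cdot a}-1)(e^{it\cdot b}-1)$ with $a,b\ne0$ are linearly independent. Comparing their coefficients gives (5).

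**Item 2.** Equation (5) writes $C$ as a sum of $k$ nonnegative matrices of rank at most one. Conversely, let $C(a,b)=\sum_{l}p_l(a)q_l(b)$ be a shortest nonnegative factorization. Thin each confounder $j$ into independent Poisson pieces with means
$$\lambda_j\,p_l(\alpha_j)q_l(\beta_j)/C(\alpha_j,\beta_j),$$
and put piece $l$ in block $l$. The table of block $l$ is the product $p_l(a)q_l(b)$. It therefore equals the $l$-th term of (5), and (5) holds.

**Item 3.** Let $\alpha=1_{J_A}$, $\beta=1_{J_B}$ and $S=S_1$. Then (5) reads
$$\lambda(J_A\cap J_B)\lambda(S)=\lambda(J_A\cap S)\lambda(J_B\cap S),$$
which is the stated correlation identity.

The overlap formula follows from the expansion of Eagleson (1964), which we recall. The orthonormal Charlier polynomials of a Poisson variable $N$ with mean $\lambda$ satisfy, in $L^2$,
$$(1+t)^Ne^{-t\lambda}=\sum_i t^i\sqrt{\lambda^i/i!}\;c_i(N;\lambda).$$
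Conditioning on $Z$ maps this generating function for $B$ at $t$ to the one for $Z$ at $t\lambda(J_B\cap S)/\lambda(S)$. Hence
$$\mathbb E[c_i(B;\lambda(J_B))\mid Z]=\operatorname{Corr}(B,Z)^i\,c_i(Z;\lambda(S)),$$
and Parseval's identity finishes the proof. ∎

### A.3 Proof of Theorem 4.3

A common affine change of the $X_j$ changes $A,B,Z$ bijectively. We may thus assume that $\mu$ has mean zero and variance one.

**Sufficiency.** Assume (4). In case (b), $A$ and $B$ are jointly Gaussian and uncorrelated given $Z$, hence independent given $Z$. In case (c), equation (5) for grouping matrices and equal rates is (4).

In case (a), every block contributes zero to $\alpha'(I_d-\Pi)\beta$. The entries of $\alpha,\beta$ are nonnegative, so (4) implies that $S_0$ contains no confounder. Given $Z$, the blocks and the unpooled coordinates are mutually independent. Each of them makes a nonconstant contribution to at most one of $A$ and $B$. Thus $A\perp B\mid Z$.

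**Sketch of Necessity.** We test (3) on $e^{isA}$ and $B^2$. The resulting identity forces equality in the inequality of Dembo et al. (2001). This gives (6), and Lemma 4.4 applies.

**Reduction to Scalar Indices.** Exchangeability gives $\mathbb E[X\mid Z]=\Pi X$, so (3) for linear $f,g$ is (4).

Now suppose that some block is mixed. By the symmetry of (3), we may assume that $\alpha$ is a grouping matrix. Keep one column of $\alpha$ and one of $\beta$, both nonconstant on that block. This preserves link-freeness and creates no new mixed block. So we may take $\alpha\in\{0,1\}^d$ and $\beta\in\mathbb R^d$.

Write $\beta^{\circ2}$ for the entrywise square of $\beta$. We claim that
$$D:=\alpha'(I_d-\Pi)\beta^{\circ2}=0.$$
In Item 1, $\beta^{\circ2}=\beta$ and this is (4). In Item 2, it follows from $0=\mathbb E[(A-\mathbb E[A\mid Z])B^2]=\kappa_3D$.

**Conditional Second Moments.** Given its total, a block of size $n\ge2$ has a covariance matrix that is invariant under permutations and annihilates the all-ones vector. This matrix is therefore $Q_n(Z_l)(I_n-11'/n)$. With the convention $Q_1=1$,
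$$\mathbb E[B^2\mid Z]=(\beta'\Pi X)^2+|\beta|^2-|\Pi\beta|^2+\sum_{l=1}^kv_l\big(Q_{n_l}(Z_l)-1\big).\tag{7}$$

**A Fourier Identity.** Let $\varphi$ be the characteristic function of $\mu$. The set $\Omega=\{s:\varphi(s)\ne0\}$ is dense by Assumption 4.2(ii). For $s\in\Omega$, define
$$\mathbb E_s[\,\cdot\,]=\frac{\mathbb E[\,\cdot\;e^{isA}]}{\mathbb E e^{isA}},\qquad \eta(s)=\frac{\mathbb E[X_1e^{isX_1}]}{\varphi(s)},\qquad V(s)=\frac{\mathbb E[X_1^2e^{isX_1}]}{\varphi(s)}-\eta(s)^2.$$
The functional $\mathbb E_s$ integrates against a product of complex measures of mass one. Coordinates with $\alpha_j=1$ have mean $\eta(s)$ and variance $V(s)$. The others have mean zero and variance one. Hence, for $c\in\mathbb R^d$,
$$\mathbb E_s(c'X)^2=(\alpha'c)^2\eta(s)^2+|c|^2+(V(s)-1)\sum_j\alpha_jc_j^2.\tag{8}$$
The definition of $Q_n$ also gives, for $n\geq2$,
$$\mathbb E\big[Q_n(W_n)e^{isW_n}\big]=V(s)\varphi(s)^n.\tag{9}$$

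By (3), $\mathbb E_sB^2=\mathbb E_s\mathbb E[B^2\mid Z]$. Insert (7), and apply (8) with $c=\beta$ and $c=\Pi\beta$. The terms in $\eta(s)^2$ cancel by (4). Put $x_l=\sum_{j\in S_l}\alpha_j$, and note that $\alpha'\Pi\beta^{\circ2}=\sum_l(x_l\bar\beta_l^2+x_lv_l/n_l)$. We obtain
$$\sum_{l=1}^kv_l\Big\{\mathbb E_s\big[Q_{n_l}(Z_l)-1\big]-\frac{x_l}{n_l}\big(V(s)-1\big)\Big\}=(V(s)-1)D=0.\tag{10}$$

Terms with $v_l=0$ or $x_l=0$ vanish, and by (9) so do terms with $x_l=n_l$. Only the mixed blocks remain. They have a common size $n$, and they satisfy $v_l>0$ and $0<x_l<n$.

Let $F=Q_n(W_n)-1$, which is centered and square-integrable, and put $F_x=\mathbb E[F\mid X_1,\dots,X_x]$. By independence,
$$\mathbb E_s[Q_n(Z_l)-1]=\mathbb E\big[F_{x_l}e^{isW_n}\big]/\varphi(s)^n.$$
Multiplying (10) by $\varphi(s)^n$ and using (9) gives
$$\mathbb E\big[He^{isW_n}\big]=0,\qquad H=\sum_{l\text{ mixed}}v_l\Big(F_{x_l}-\frac{x_l}nF\Big).$$
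This holds on $\Omega$, and by continuity on $\mathbb R$. Thus $\mathbb E[H\mid W_n]=0$. Since $F$ is a function of $W_n$,
$$0=\mathbb E[HF]=\sum_{l\text{ mixed}}v_l\Big(\mathbb EF_{x_l}^2-\frac{x_l}n\mathbb EF^2\Big).\tag{11}$$

**The Equality Case.** Take the Hoeffding decomposition of the symmetric function $F$. Let $\sigma_i^2$ be the variance of a component involving $i$ given coordinates. Then
$$\mathbb EF_x^2=\sum_{i=1}^n\binom xi\sigma_i^2\le\frac xn\sum_{i=1}^n\binom ni\sigma_i^2=\frac xn\,\mathbb EF^2.\tag{12}$$
This is the inequality of Dembo et al. (2001). For $0<x<n$ and $2\le i\le n$, we have strictly $\binom xi<\frac xn\binom ni$. So (11) forces $\sigma_i=0$ for all $i\ge2$, which is (6).

By Lemma 4.4, $\mu$ is Gaussian or Poisson. In Item 2, the Gaussian law is excluded by $\kappa_3\ne0$. ∎

### A.4 Proof of Lemma 4.4

**Sketch of the Proof.** The log-Laplace transform of $(X_1,\psi(X_1))$ solves a heat equation. This identifies $\psi(X_1)$ as the quadratic variation of a Lévy process with endpoint $X_1$. Under Assumption 4.2(iii), the endpoint determines the quadratic variation only in the Brownian and Poisson cases.

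We use two published results.

- *Widder (1963).* Every nonnegative classical solution of $w_t=w_{\theta\theta}$ on $\mathbb R\times(-\infty,0)$ has the form $\int e^{\theta z+tz^2}\rho(dz)$ for a nonnegative measure $\rho$.
- *A consequence of the multivariate Mecke equation (Last and Penrose, 2017, Chapter 4).* Suppose a property holds almost surely for a Poisson process with $\sigma$-finite intensity $\Lambda$. Then, for $\Lambda^{\otimes p}$-almost every $p$-tuple of points, it holds almost surely after those points are inserted.

**A Heat Equation.** We have $\psi\ge0$ $\mu$-almost everywhere. Otherwise the right side of (6) would be negative with positive probability. Put
$$M(\theta,t)=\mathbb E e^{\theta X_1-t\psi(X_1)},$$
initially for imaginary $\theta$ and $\operatorname{Re}t>0$.

By (6), $\exp(\theta W_n-t\sum_j\psi(X_j))$ is a function of $W_n$. Multiply (6) by it and take expectations, using the definition of $Q_n$. This gives
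$$(MM_{\theta\theta}-M_\theta^2)M^{n-2}=-M_tM^{n-1}.$$
Wherever $M\ne0$, a local logarithm $K=\log M$ therefore satisfies
$$K_{\theta\theta}=-K_t.\tag{13}$$

**Exponential Moments.** Fix $t_0>0$. Choose $\epsilon\in(0,t_0)$ such that $\operatorname{Re}M(is,t)>0$ for real $|s|\le\epsilon$ and complex $|t-t_0|\le\epsilon$. On this set, put $U(s,t)=\log M(is,t)$. The functions $U,U_s,U_{ss}$ are jointly continuous and holomorphic in $t$, and (13) reads $U_{ss}=U_t$.

By Cauchy's formula, each $\partial_t^pU$ is twice differentiable in $s$, with $\partial_s^2\partial_t^pU=\partial_t^{p+1}U$. By induction, $U$ is smooth in $s$ and
$$\partial_s^{2p}U=\partial_t^pU,\qquad\partial_s^{2p+1}U=\partial_t^pU_s.$$
At $(0,t_0)$, Cauchy's estimate bounds both by a constant times $p!\,\epsilon^{-p}$. The Taylor series of $U(\cdot,t_0)$ at zero thus has infinite radius of convergence, and so does that of $e^{U(\cdot,t_0)}$.

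Near zero, $e^{U(\cdot,t_0)}$ is the Fourier transform of the positive measure $e^{-t_0\psi}\mu$. This measure therefore has all moments, and its moment series is entire. Monotone convergence shows that it integrates $\cosh(\theta x)$ for every real $\theta$.

Hence $M$ is finite, positive and smooth on $\mathbb R\times(0,\infty)$. The derivation of (13) applies there as well.

**Infinite Divisibility.** The function $K_{\theta\theta}$ is a variance, so it is nonnegative. By (13), $K_{\theta\theta}(\theta,-t)$ solves the heat equation for $t<0$. Widder's theorem gives
$$K_{\theta\theta}(\theta,t)=\int e^{\theta z-tz^2}\rho(dz),\qquad t>0.$$
Letting $t\downarrow0$ at $\theta=0$ shows that $\rho(\mathbb R)=\operatorname{Var}X_1=1$.

Since $K(0,0+)=K_\theta(0,0+)=0$, integrating (13) and its $\theta$-derivative in $t$ gives
$$K(0,t)=\int\frac{e^{-tz^2}-1}{z^2}\,\rho(dz),\qquad K_\theta(0,t)=\int\frac{e^{-tz^2}-1}{z}\,\rho(dz).$$
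Here and below, integrands are extended continuously to $z=0$. Integrating $K_{\theta\theta}$ twice in $\theta$ now yields
$$M(\theta,t)=\exp\int\frac{e^{\theta z-tz^2}-1-\theta z}{z^2}\,\rho(dz).\tag{14}$$
Both sides are entire in $\theta$, so (14) also holds for $\theta=is$.

Let $L$ be the centered Lévy process with Gaussian variance $\sigma^2=\rho(\{0\})$ and Lévy measure $\nu(dz)=z^{-2}1_{z\ne0}\,\rho(dz)$. Its quadratic variation at time one is $[L]_1=\sigma^2+\sum_{u\le1}(\Delta L_u)^2$. By the Lévy–Khintchine formula, the right side of (14) at $\theta=is$ equals $\mathbb Ee^{isL_1-t[L]_1}$.

So $(X_1,\psi(X_1))$ has the law of $(L_1,[L]_1)$. In particular, $\mu$ is infinitely divisible, and
$$[L]_1=\psi(L_1)\quad\text{almost surely}.\tag{15}$$

**At Most One Jump Size.** Insert $p$ jumps into $L$ and apply (15). For $\nu^{\otimes p}$-almost every $(z_1,\dots,z_p)$,
$$\psi\Big(x+\sum_jz_j\Big)=\psi(x)+\sum_jz_j^2\quad\text{for }\mu\text{-almost every }x.\tag{16}$$
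Suppose that the support of $\nu$ contains distinct nonzero points $z,z'$.

*Lattice case.* If $\mu$ is supported on $x_0+c\mathbb Z$, inserting one jump shows that $\nu$ is supported on $c\mathbb Z$. Thus $z,z'$ are atoms, and $az=bz'$ for some integers $a\ge1$ and $b\ne0$.

If $b>0$, use (16) to compare $a$ jumps of size $z$ with $b$ jumps of size $z'$. If $b<0$, insert $a$ jumps of size $z$ and $|b|$ jumps of size $z'$ together. Either way $az^2=bz'^2$. Hence $az(z-z')=0$, a contradiction.

*Absolutely continuous part.* Let $f$ be its density, normalized to have integral one. For $t\in\mathbb R$, define
$$\chi_t(y)=\int e^{it(\psi(x+y)-\psi(x))}f(x)\,dx.$$
This is a convolution of a bounded function with an integrable one, so it is uniformly continuous in $y$. By (16) and continuity,
$$\chi_t\Big(\sum_jz_j\Big)=e^{it\sum_jz_j^2}$$
for every finite list of points in the support of $\nu$, including the empty list.

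By Dirichlet's approximation theorem, there are integers $a_N\to\infty$ and $b_N$ with $a_Nz-b_Nz'\to0$. If $b_N\ge0$, compare $\chi_t(a_Nz)$ with $\chi_t(b_Nz')$. Otherwise, compare $\chi_t(a_Nz+|b_N|z')$ with $\chi_t(0)$. Uniform continuity gives $e^{itD_N}\to1$ for every $t$, where
$$D_N=a_Nz^2-b_Nz'^2=a_Nz(z-z')+o(1).$$
But $|D_N|\to\infty$, so $\int_0^1e^{itD_N}dt\to0$. This contradicts dominated convergence.

**Conclusion.** Either $\nu=0$, in which case $\mu$ is Gaussian, or $\nu=\lambda\delta_z$ for some $\lambda>0$ and $z\ne0$. In the second case, $L_1=\sigma G+z(N-\lambda)$ with independent standard Gaussian $G$ and Poisson $N$. By (15), $N$ is a function of $L_1$.

If $\sigma>0$, the laws of $L_1$ given $N=0$ and given $N=1$ are mutually absolutely continuous, which rules this out. So $\sigma=0$ and $\mu$ is Poisson. ∎

### A.5 Proof of Theorem 4.5

**The Bias Formula.** Summing (5), with equal rates, against $ab$ and $a^2b^2$ gives
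$$\alpha'\beta=\alpha'\Pi\beta,\qquad(\alpha^{\circ2})'\beta^{\circ2}=(\alpha^{\circ2})'\Pi\beta^{\circ2}.$$
For any $c,e\in\mathbb R^d$,
$$\operatorname{Cov}\big((c'X)^2,(e'X)^2\big)=2(c'e)^2+\kappa_4\sum_jc_j^2e_j^2.\tag{17}$$
Within a covariance with a function of $Z$, we may replace $Q_{n_l}(Z_l)$ by $\frac12(X_i-X_j)^2$ for distinct $i,j\in S_l$. So, for $n_l\geq2$, (17) gives $\operatorname{Cov}((\alpha'\Pi X)^2,Q_{n_l}(Z_l))=\kappa_4\bar\alpha_l^2$.

Apply (7) to both indices and use the independence of the $Z_l$:
$$\begin{aligned}\operatorname{Cov}\big(\mathbb E[A^2|Z],\mathbb E[B^2|Z]\big)&=2(\alpha'\Pi\beta)^2+\sum_l\Big\{\kappa_4\big(n_l\bar\alpha_l^2\bar\beta_l^2+\bar\alpha_l^2v_l+\bar\beta_l^2u_l\big)+u_lv_l\operatorname{Var}Q_{n_l}(Z_l)\Big\}\\&=2(\alpha'\Pi\beta)^2+\kappa_4(\alpha^{\circ2})'\Pi\beta^{\circ2}-\sum_{l\text{ mixed}}\frac{u_lv_l}{n_l}\delta_{n_l}.\end{aligned}$$
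By (17), the first two terms sum to $\operatorname{Cov}(A^2,B^2)$. The formula follows from (2) and the law of total covariance.

**Item 1.** Abbreviate $Q_n(W_n)$ to $Q_n$. The same replacement gives
$$\operatorname{Cov}(W_n,Q_n)=\kappa_3,\qquad\operatorname{Cov}(W_n^2,Q_n)=\kappa_4.\tag{18}$$
The first identity and the Cauchy–Schwarz inequality give $n\operatorname{Var}Q_n\ge\kappa_3^2$.

Also, $Q_n=\mathbb E[Q_2\mid W_n]$. By (12) with $x=2$,
$$\operatorname{Var}Q_n=\operatorname{Cov}(F_2,Q_2)\le\sqrt{\tfrac2n\operatorname{Var}Q_n\,\operatorname{Var}Q_2}.$$
Hence $n\operatorname{Var}Q_n\le2\operatorname{Var}Q_2$.

**Item 2.** Realize the $X_j$ as the unit increments of a Lévy process $L$ with Gaussian variance $\sigma^2$ and Lévy measure $\nu$. Then $\varphi$ has no zeros, and $V(s)=\sigma^2+\int z^2e^{isz}\nu(dz)$. Differentiating the joint Lévy–Khintchine formula for $(L,[L])$ gives
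$$\mathbb E\big[[L]_2e^{isL_2}\big]=2V(s)\varphi(s)^2.$$
By (9), $2Q_2=\mathbb E[[L]_2\mid L_2]$. Since $\operatorname{Var}[L]_2=2\int z^4d\nu=2\kappa_4$,
$$\delta_2=\tfrac12\,\mathbb E\operatorname{Var}([L]_2\mid L_2)\ge0.$$
If $\delta_2=0$, then $2Q_2=[L]_2$. Conditioning on $(X_1,X_2)$ gives (6) with $\psi(x)=\mathbb E[[L]_1\mid L_1=x]$. By Lemma 4.4, $\mu$ would then be Gaussian or Poisson.

**Item 3.** The standardized variance function is $1+\kappa_3x+cx^2$, which gives $\kappa_4=\kappa_3^2+2c$. By analytic continuation, $V=1+\kappa_3\eta+c\eta^2$ on $\Omega$.

The Fourier transforms $\mathbb E[W_ne^{isW_n}]$ and $\mathbb E[W_n^2e^{isW_n}]$ equal $n\eta\varphi^n$ and $(n^2\eta^2+nV)\varphi^n$. Comparison with (9) gives
$$Q_n=\frac{n+\kappa_3W_n+cW_n^2/n}{n+c}.$$
By (18), $\operatorname{Var}Q_n=(\kappa_3^2+c\kappa_4/n)/(n+c)$. Therefore $\delta_n=2cn/(n+c)$. ∎

### A.6 Proof of Theorem 4.6

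Let $\phi$ be the standard Gaussian density. Under Item 3, $(A,B,Z)$ has density $f(x)g(y)e^{abxy}\phi(z-ax-by)$. The terms in $xy$ cancel, which gives Item 2. Item 2 implies Item 1.

For the remaining implications, we adapt the uniqueness argument for log-linear models without three-way interaction (Birch, 1963).

**Two Laws with the Same Pairwise Marginals.** Let $\ell(z)$ be the density of $Z$. Let $\ell_A(x,z)$ and $\ell_B(y,z)$ be its conditional densities given $A=x$ and given $B=y$. All three lie in $(0,1)$. By Jensen's inequality,
$$-\log\ell_A(x,z)\le\tfrac12\log2\pi+\tfrac12\mathbb E\big[(z-ax-bB)^2\mid A=x\big].$$
So $\log\ell_A(A,Z)$ is integrable. The same holds for $\log\ell_B(B,Z)$ and $\log\ell(Z)$.

Let $\mathsf P$ be the law of $(A,B,Z)$. Let $\mathsf Q$ be the law obtained by drawing $A$ and $B$ independently given $Z$. It has density $\ell_A\ell_B/\ell$ with respect to $\mathsf P_A\otimes\mathsf P_B\otimes dz$.

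Under Item 1, $\mathsf P$ and $\mathsf Q$ share all three pairwise marginals. In particular, $(A,B)$ has a positive density $w(x,y)$ with respect to $\mathsf P_A\otimes\mathsf P_B$, and
$$\log\frac{d\mathsf P}{d\mathsf Q}=\log w(x,y)+R,\qquad R=\log\frac{\phi(z-ax-by)\,\ell(z)}{\ell_A(x,z)\,\ell_B(y,z)}.$$

**The Two Laws Coincide.** The function $R$ is a sum of integrable terms, each involving at most two variables. It therefore has the same finite mean under both laws.

The log-likelihood ratio has a $\mathsf P$-integrable negative part and a $\mathsf Q$-integrable positive part. Since $\log w$ has the same law under $\mathsf P$ and $\mathsf Q$, it is integrable under both. Consequently
$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\mathbb E_{\mathsf P}\log\frac{d\mathsf P}{d\mathsf Q}=\mathbb E_{\mathsf Q}\log\frac{d\mathsf P}{d\mathsf Q}=-\mathrm{KL}(\mathsf Q\|\mathsf P).$$
Both divergences vanish, so $\mathsf P=\mathsf Q$, which is Item 2.

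Finally, $\log w=-R$ almost everywhere. Fix a $z$ for which this holds for almost every $(x,y)$. Then $\log w(x,y)-abxy$ is a function of $x$ plus a function of $y$, which is Item 3. ∎
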